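# Local Optima of Constrained K-Means: A Spectral Bound and the Critical Noise Level for Over-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster discrimination obtains pseudo labels from k-means with more clusters than classes and with a lower bound on each cluster size. The assignment step can be solved optimally, but the joint problem over assignments and centers is non-convex. We bound the quality of all its local optima, for a fixed encoder and for the objective averaged over augmentations.

First, consider any data set in which the views of each instance have a smooth, positive, log-concave density with Poincaré constant $\sigma^2\le1$. At a local optimum with bounded centers, all but $M-1$ clusters have variance $O(\sigma/\lambda_{M+1})$ in every direction, where $\lambda_{M+1}$ is the $(M+1)$-th Laplacian eigenvalue of the augmentation graph.

Second, consider $M$ Gaussian classes in $\mathbb R^d$ with covariance $\sigma^2I$, means in the unit ball and arbitrary weights. Suppose that $\sigma\le d^{-1/2}$ and $M\le K\le\gamma'e^d$. Every local optimum with $K$ clusters of mass at least $\gamma'/K$ has cost at most
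$$1-\gamma'+\frac MK+O\Big(\frac{\sigma d}{\sqrt{\log(2dK/M)}}\Big).$$
None of the three terms can be dropped. A Reed–Muller construction with quasi-polynomially many classes matches the last term up to a constant, for $\sigma\ge d^{-10}$ and ratios $K/M$ up to $d^{(\log_2d)/4}$.

## 1. Introduction

Many methods for unsupervised representation learning cluster the current representations and train the network to predict the resulting labels [1, 4, 5]. Two design choices are common: the number of clusters exceeds the number of classes, and cluster sizes are constrained. CoKe, proposed by Qian et al. [19], requires each of $K$ clusters to hold a fraction $\gamma'/K$ of the data, following constrained k-means [2]. Its ablation study uses $K=3{,}000$ and $\gamma'=0.4$ for the $1{,}000$ classes of ImageNet. Without the constraint, one cluster absorbs about $449{,}000$ images.

The analysis of CoKe compares the online assignment with the best assignment for fixed centers, and shows that a safeguarded alternating scheme converges. It leaves the quality of the limit open. This matters because k-means has arbitrarily bad local optima even on well separated classes [20]. We ask when over-clustering and a size constraint make every local optimum useful.

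Our answer relies on the variance from augmentations. If the views of an instance fall into several clusters, they put mass on the boundaries between those clusters. This mass can be exchanged cheaply, so clusters that join distant instances become unstable. The size constraint complicates the argument, since its $K$ dual variables react to every movement of the centers. We show that their stabilizing effect is limited by the number of weakly connected parts of the data, however large $K$ is.

This leads to three results.

- **A spectral bound.** For any data set with smooth log-concave views, the $M$-th largest within-cluster variance is controlled by the $(M+1)$-th eigenvalue of the augmentation graph (Theorem 1). The constants are explicit and do not depend on the dimension.
- **A guarantee for over-clustering.** For spherical Gaussian classes with means in the unit ball, $\sigma\le d^{-1/2}$ and $M\le K\le\gamma'e^d$, we bound the cost of every local optimum without any assumption on weights or separation (Theorem 2). If the means are a constant distance apart and $\sigma\ll\sqrt{\log(2dK/M)}/d$, the pseudo labels identify the class of at least a $\gamma'(1-M/K)-o(1)$ fraction of the data.
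- **Matching examples.** Each term in the cost bound is necessary (Section 4). In particular, a constant factor above this noise level there are well separated mixtures with a balanced local optimum in which every cluster mixes $d$ classes evenly. These examples have $\exp(O(\log^3d))$ classes and allow $K/M$ up to $d^{(\log_2d)/4}$.

All results concern the clustering phase with a fixed encoder. We do not analyze the training of the encoder or the number of epochs needed to reach a local optimum.

## 2. Related Work

### 2.1. Local Optima in Clustering

The closest work is by Qian, Zhang and Chen [20]. They study unconstrained k-means on mixtures whose separation grows with the number of classes. They show that spurious local optima place several centers in one class and one center among several classes. Their proof uses the second-order effect of mass on cell boundaries, and we use this idea too. Related results hold for the mixture likelihood [6, 13]. Our bounds cover size constraints and arbitrary weights, and our condition on the noise does not deteriorate with the number of classes.

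Extra centers are known to help when they are initialized at random [8], whereas we make no assumption on initialization. For balanced clustering, Mérigot, Santambrogio and Sarrazin [17] exhibit critical points of high cost and bound the cost after one Lloyd step from well separated centers. Lederman et al. [15] study bad fixed points of Lloyd's algorithm on finite samples in high dimension. Our examples are strict local optima of the expected objective.

### 2.2. Augmentation Graphs and Optimal Transport

HaoChen et al. [12] use the spectrum of the augmentation graph to analyze global minimizers of a contrastive loss. We show that the same spectrum controls local minimizers of constrained k-means.

Second derivatives of the k-means and semi-discrete transport objectives are known [9, 18]. Lemma 1 is a one-sided version that needs no genericity assumption. Variance inequalities for power diagrams appear in the theory of optimal transport [10, 14]. Lemma 2 is a dimension-free inequality of this type, proved with the Hörmander–Bochner method as used in [7].

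## 3. Analysis of Local Optima

### 3.1. Objective with Augmentations

There are $N$ instances with positive weights $w_i$ summing to one. We draw an instance $I$ and then the representation $X\in\mathbb R^d$, $d\ge2$, of a random view. Given $I=i$, the view has density $f_i$, so $X$ has density $f=\sum_iw_if_i$.

**Assumption 1.** Each $f_i$ equals $e^{-W_i}$ for a smooth convex function $W_i$ on $\mathbb R^d$, and satisfies the Poincaré inequality $\mathrm{Var}_{f_i}(\varphi)\le\sigma^2\,\mathbb E_{f_i}\|\nabla\varphi\|^2$.

For example, $f_i$ can be any nondegenerate Gaussian with covariance at most $\sigma^2I$. The positions of the instances are arbitrary.

For $\gamma'\in(0,1]$ and centers $C=(c_1,\dots,c_K)$, the cost of constrained k-means is
$$\mathcal L(C)=\min_Y\ \mathbb E\|X-c_Y\|^2\quad\text{s.t.}\quad\forall k\quad\Pr(Y=k)\ge\gamma'/K,\tag{1}$$
where $Y$ ranges over possibly randomized labelings of $X$. Balanced clustering is the case $\gamma'=1$, and $\gamma'=0$ would give ordinary k-means. A *local optimum* is a local minimizer of $\mathcal L$.

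Centers are free in $\mathbb R^d$ unless stated otherwise. Since CoKe normalizes its centers, Lemma 1 and Theorem 1 also cover centers restricted to the unit sphere.

For an optimal labeling we write
$$p_k=\Pr(Y=k),\quad z_k=\mathbb E[X\mid Y=k],\quad\Sigma_k=\mathrm{Cov}(X\mid Y=k),\quad r=\max_k\|z_k\|.$$

The augmentation graph joins views of the same instance. The eigenvalues of its normalized Laplacian are
$$\lambda_j=\inf_{\dim\mathcal S=j}\ \max_{0\ne h\in\mathcal S}\ \frac{\mathbb E\,\mathrm{Var}(h(X)\mid I)}{\mathbb E\,h(X)^2},\tag{2}$$
where $\mathcal S$ ranges over subspaces of $L^2(f)$. A large $\lambda_{M+1}$ means that the data cannot be split into $M+1$ weakly connected parts. Any subspace of dimension $N+1$ contains a nonzero function with mean zero on every instance, so $\lambda_{N+1}=1$.

### 3.2. A Spectral Bound

Affine scores $s_k(x)=\langle x,c_k\rangle-\|c_k\|^2/2+\rho_k$ define cells and faces
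$$V_k=\{s_k\ge s_j\ \forall j\},\qquad F_{kl}=\{s_k=s_l>s_j\ \forall j\ne k,l\}.$$
Given directions $U=(u_1,\dots,u_K)$ and offsets $a\in\mathbb R^K$, let $h$ be the function that equals $h_k(x)=a_k+\langle u_k,x-z_k\rangle$ on $V_k$. Define
$$\|U\|^2=\sum_kp_k\|u_k\|^2,\qquad Q_f(h)=\sum_{k<l}\frac1{\|c_k-c_l\|}\int_{F_{kl}}(h_k-h_l)^2f\,dA,$$
where $dA$ is surface measure. Here $U$ represents a movement of the centers, and $a$ represents the reaction of the dual variables $\rho$.

Set $\alpha_k=1$ for free centers. For unit centers, set $\alpha_k=\|z_k\|$ and allow only directions $u_k\perp c_k$.

**Lemma 1.** *At a local optimum, the centers are distinct, $z_k=\alpha_kc_k$, and the clusters are the cells $V_k$ for some $\rho$. Moreover, there is a linear map $U\mapsto a$ such that the resulting function $h^U$ satisfies*
$$Q_f(h^U)\le\sum_kp_k\alpha_k\|u_k\|^2.$$

The next lemma shows that a function with small jumps is nearly constant over the views of an instance, however many cells these views meet.

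**Lemma 2.** *Take the cells of Lemma 1 and let $R=\max_k\|c_k\|$. For every density $\nu$ satisfying Assumption 1 and every $h$ as above,*
$$\sqrt{\mathrm{Var}_\nu(h)}\le\sigma\sqrt{\mathbb E_\nu\|u_Y\|^2}+\sqrt{2\sigma R\,Q_\nu(h)}.$$

Pool the eigenvalues of $\Sigma_1,\dots,\Sigma_K$ and sort them as $v_1\ge v_2\ge\cdots$. For unit centers, first compress each $\Sigma_k$ to $c_k^\perp$. Complete proofs of all results are given in the appendix.

**Theorem 1.** *Under Assumption 1, every local optimum of Eqn. 1, with free or unit centers, satisfies for every index $M$*
$$v_M\,\lambda_{M+1}\le\kappa:=\big(\sigma+\sqrt{2\sigma r}\big)^2.$$
*Hence at most $M-1$ clusters have variance above $\kappa/\lambda_{M+1}$ in some allowed direction.*

**Remark.** Every function of a representation is a function of the augmented image. By Eqn. 2, the theorem therefore also holds with the eigenvalues of the augmentation graph on images, which do not depend on the encoder. The proof compares only labelings with the same cluster masses, so it applies to any size constraint that keeps the masses positive.

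Consequently, pseudo labels preserve all linear downstream tasks that have a sufficient margin.

**Corollary 1.** *Take a local optimum with free centers under Assumption 1, and let $M\le K$. For every hyperplane and every $\Delta>0$, the probability that $X$ is at distance at least $\Delta$ from the hyperplane while $c_Y$ is not on the same side is at most*
$$1-\gamma'\Big(1-\frac{M-1}K\Big)+\frac{\kappa}{\lambda_{M+1}\Delta^2}.$$

### 3.3. Over-Clustering for Gaussian Classes

We now let $I$ index $M$ classes with arbitrary weights, and take
$$X=m_I+\sigma Z,\qquad\|m_i\|\le1,\qquad Z\sim\mathcal N(0,I_d).\tag{3}$$
Then $\lambda_{M+1}=1$ and $r\le1+\sigma\sqrt{2\log(K/\gamma')}$.

Theorem 1 is informative at practical sizes in this model. Take $M=1{,}000$, $K=3{,}000$, $\gamma'=0.4$ and $\sigma=0.025$. At every local optimum, at least $2{,}001$ clusters have variance below $0.07$ in every direction. In comparison, an even union of two classes with orthonormal means has a direction with variance above $0.5$.

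Summing over directions gives a total variance of order $\sigma d$. A finer argument gains a factor that turns out to be optimal.

**Theorem 2.** *In the model of Eqn. 3, let $\sigma\le d^{-1/2}$ and $M\le K\le\gamma'e^d$, and put*
$$\sigma_*=\frac{\sqrt{\log(2dK/M)}}d.$$
*Every local optimum satisfies*
$$\mathcal L(C)\le1-\gamma'+\gamma'\,\frac{M-1}K+O\Big(\frac\sigma{\sigma_*}\Big).\tag{4}$$
*If the means are at mutual distance at least $\Delta$, then mapping each cluster to the mean nearest to its center recovers $I$ with probability at least*
$$\gamma'\Big(1-\frac{M-1}K\Big)-O\Big(\frac{\sigma}{\sigma_*\Delta^2}\Big).$$
*The hidden constants are absolute.*

**Remark.** The two design choices have separate roles. Over-clustering makes the $M-1$ exceptional clusters a small fraction of all clusters. The size constraint forces the remaining clusters to contain a definite fraction of the data.

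## 4. Lower Bounds

We examine the three terms of Eqn. 4 in turn.

### 4.1. Minimal Cluster Size

**Proposition 1.** *Let $K\ge3$ and $0<\gamma'\le K/(K+1)$. There are three classes with unit means for which, as $\sigma\to0$, some local optimum has cost $1-\gamma'+o(1)$, while the global optimum has cost at most $2/K+o(1)$.*

Thus the data that the constraint does not reserve can still collapse into one cluster. This is a worst-case statement, and it is compatible with the better accuracy reported for $\gamma'<1$ in [19].

### 4.2. Number of Clusters

**Proposition 2.** *Let $\gamma'=1$ and $K\ge M$. Suppose that the means are at mutual distance at least $1$ and that $M-1$ classes have weight $1/(2K)$. As $\sigma\to0$, even the global optimum has cost at least $(M-1)/(8K)-o(1)$.*

### 4.3. Noise Level

One might expect $\sigma\ll d^{-1/2}$ to suffice, since the noise is then much shorter than a constant distance between means. This is false.

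**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $d$ be a sufficiently large power of two, let $L$ be a power of two with $1\le L\le d^{(\log_2d)/4}$, and let $d^{-10}\le\sigma\le d^{-1/2}$. Put*
$$\theta=\min\Big\{\frac12,\ \frac{c_0\,\sigma d}{\sqrt{\log(dL)}}\Big\}.$$
*There are a mixture as in Eqn. 3 with $M=\exp(O(\log^3d))$ classes and a configuration of $K=LM$ centers that is a strict local optimum for every $\gamma'\in[0,1]$. All its clusters have mass $1/K$, and its cost is at least $\sigma^2d+\theta/9$.*

*If $\theta=1/2$, the classes have equal weights, their means are at mutual distance at least $1/4$, and the global optimum has cost at most $\sigma^2d$. Yet no map from the clusters of this local optimum to classes is correct with probability above $2/d$.*

**Remark.** In this range, Theorems 2 and 3 identify $\sigma_*$ as the critical noise level up to a constant. Increasing $K/M$ from a constant to any fixed power of $d$ changes that level by only a constant factor. Theorem 3 also shows that the term linear in $\sigma$ in Theorem 1 cannot be replaced by $O(\sigma^2)$.

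## 5. Conclusion

For log-concave views, the spectrum of the augmentation graph limits how many clusters can be spread out at a local optimum of constrained k-means. For Gaussian classes, this gives a guarantee for over-clustering whose dependence on the size constraint, the number of clusters and the noise is necessary. Extending the analysis to an encoder that changes during training, and to representations supported exactly on the sphere, remains open.

## A. Theoretical Analysis

We use three standard facts about a standard Gaussian vector $Z$.

- **(G1)** Conditioned on an event of probability $\pi$, its mean has norm at most $\sqrt{2\log(1/\pi)}$, and $\mathbb E|\langle Z,e\rangle|^3=O(\log^{3/2}(2/\pi))$ for every unit vector $e$.
- **(G2)** Conditioned on a convex set, its covariance is at most the identity [3].
- **(G3)** If $Z'$ is standard Gaussian with correlation $1-t$ to $Z$, where $0<t\le1$, then $\Pr(Z\in A,Z'\in A)\le\Pr(Z\in A)^{2/(2-t)}\le\Pr(Z\in A)^{1+t/2}$. This follows from Nelson's hypercontractivity [11].

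Throughout, $\ell_{kl}=\|c_k-c_l\|$, and $n_{kl}=(c_l-c_k)/\ell_{kl}$ is the outer normal of $V_k$ on $F_{kl}$.

### A.1. Proof of Lemma 1

Put $S(x,c)=\langle x,c\rangle-\|c\|^2/2$. Fix the masses $p$ of an optimal labeling at $C$. Let $\Phi(C')$ be the maximum of $\mathbb E\,S(X,c'_Y)$ over labelings with masses exactly $p$. These labelings are feasible, so $C$ is a local maximizer of $\Phi$. Kantorovich duality gives
$$\Phi(C')=\min_{\rho\in\mathbb R^K}\Big\{\mathbb E\max_k\big(S(X,c'_k)+\rho_k\big)-\langle p,\rho\rangle\Big\}.\tag{5}$$
The minimum is attained, and every optimal labeling almost surely selects a largest score.

**First order.** For every optimal labeling with masses $p$, we have $\Phi(C')\ge\sum_kp_kS(z_k,c'_k)$, with equality at $C$. Hence $c_k$ locally maximizes $S(z_k,\cdot)$, which gives $z_k=\alpha_kc_k$. For both kinds of centers and every admissible $c$, it follows that
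$$S(z_k,c)-S(z_k,c_k)=-\alpha_k\|c-c_k\|^2/2.\tag{6}$$

Suppose that $c_k=c_l$ with $k\ne l$, and take a nonzero $u\perp c_k$. Any redistribution between these two clusters that keeps their masses is optimal, and so must have $\langle z_k,u\rangle=0$. But giving cluster $k$ the largest values of $\langle X,u\rangle$, or the smallest, produces different means. Thus the centers are distinct, and the clusters are the cells $V_k$.

No three scores agree on a hyperplane. Otherwise one would be a strict convex combination of the other two, and its cell would have mass zero. Therefore the faces $F_{kl}$ cover $\partial V_k$ up to a set of surface measure zero.

**Second order.** Take admissible centers $c_k^\varepsilon=c_k+\varepsilon u_k^\varepsilon$ with $u_k^\varepsilon\to u_k$ as $\varepsilon\downarrow0$, and let $\rho^\varepsilon$ attain Eqn. 5 for them. The new scores can be written as $s_k+\varepsilon h_k^\varepsilon$, where $h_k^\varepsilon(x)=a_k^\varepsilon+\langle u_k^\varepsilon,x-z_k\rangle$. With $Y$ denoting the old label,
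$$\Phi(C^\varepsilon)=\sum_kp_kS(z_k,c_k^\varepsilon)+G_\varepsilon,\qquad G_\varepsilon=\mathbb E\Big[\max_l(s_l+\varepsilon h_l^\varepsilon)-s_Y-\varepsilon h_Y^\varepsilon\Big].\tag{7}$$
Local optimality and Eqn. 6 give $2G_\varepsilon\le\varepsilon^2\sum_kp_k\alpha_k\|u_k^\varepsilon\|^2$ for small $\varepsilon$.

Consider the region where $s_k$ is the largest old score and $s_l$ is the second largest. There the integrand of $G_\varepsilon$ is at least $(\varepsilon h_l^\varepsilon-\varepsilon h_k^\varepsilon-s_k+s_l)_+$. Substitute
$$x=y-\varepsilon\tau\,n_{kl}/\ell_{kl},\qquad s_k(y)=s_l(y),\quad\tau>0.\tag{8}$$
Then $s_k(x)-s_l(x)=\varepsilon\tau$ and $dx=\varepsilon\,d\tau\,dA/\ell_{kl}$. For fixed $y\in F_{kl}$ and $\tau$, the point $x$ lies in the region once $\varepsilon$ is small.

Pass to a sequence along which every difference $a_l^\varepsilon-a_k^\varepsilon$ converges in $[-\infty,\infty]$. Fatou's lemma and $\int_0^\infty(b-\tau)_+d\tau=b_+^2/2$ yield
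$$\sum_{k\ne l}\frac1{\ell_{kl}}\int_{F_{kl}}\big(\lim(h_l^\varepsilon-h_k^\varepsilon)\big)_+^2f\,dA\le\sum_kp_k\alpha_k\|u_k\|^2.$$
In particular, the limit of $a_l^\varepsilon-a_k^\varepsilon$ is finite whenever $F_{kl}$ is nonempty. The vectors of differences over these pairs form a closed subspace, so the limits equal $a_l-a_k$ for some $a$. This $a$ satisfies the claimed inequality.

Finally, log-concave densities decay exponentially, so $Q_f$ is a finite quadratic form in $(U,a)$. Its minimum-norm minimizer in $a$ is linear in $U$. ∎

### A.2. Proof of Lemma 2

Write $\nu=e^{-W}$. Expectations and the norm $\|\cdot\|_\nu$ of $L^2(\nu)$ refer to $\nu$. For a smooth compactly supported $\varphi$, put
$$v=\nabla\varphi,\qquad g=-\nu^{-1}\mathrm{div}(\nu v).$$
Such functions $g$ are dense among the mean-zero functions of $L^2(\nu)$ [7]. It therefore suffices to bound $\mathbb E[hg]/\|g\|_\nu$.

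The Bochner identity states that $\mathbb E g^2=\mathbb E\|\nabla^2\varphi\|_F^2+\mathbb E\langle\nabla^2W\,v,v\rangle$. The Poincaré inequality gives $\|v\|_\nu^2=\mathbb E[g\varphi]\le\sigma\|g\|_\nu\|v\|_\nu$. Since $W$ is convex,
$$\|\nabla^2\varphi\|_\nu\le\|g\|_\nu,\qquad\|v\|_\nu\le\sigma\|g\|_\nu.\tag{9}$$

Let $\psi$ equal a smooth function $\psi_k$ on each $V_k$. The divergence theorem, applied to each cell, gives
$$\mathbb E[\psi g]=\mathbb E\langle\nabla\psi_Y,v\rangle+\sum_{k<l}\int_{F_{kl}}(\psi_l-\psi_k)\langle v,n_{kl}\rangle\,\nu\,dA.\tag{10}$$

First take $\psi_k=\langle c_k,v\rangle$. The boundary term becomes
$$T=\sum_{k<l}\ell_{kl}\int_{F_{kl}}\langle v,n_{kl}\rangle^2\nu\,dA.$$
By Eqns. 9 and 10,
$$T=\mathbb E[\langle c_Y,v\rangle g]-\mathbb E\langle\nabla^2\varphi\,c_Y,v\rangle\le2\sigma R\|g\|_\nu^2.$$

Next take $\psi=h$. The Cauchy–Schwarz inequality gives
$$\mathbb E[hg]\le\sqrt{\mathbb E\|u_Y\|^2}\,\|v\|_\nu+\sqrt{Q_\nu(h)\,T}.$$
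Inserting the bounds on $\|v\|_\nu$ and $T$ completes the proof. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

Apply Lemma 2 to each $f_i$ and combine the results with Minkowski's inequality. We have $\sum_iw_iQ_{f_i}=Q_f$, and $R\max_k\alpha_k=r$ for both kinds of centers. Lemma 1 then gives
$$\sqrt{\mathbb E\,\mathrm{Var}(h^U\mid I)}\le\sigma\|U\|+\sqrt{2\sigma R\,Q_f(h^U)}\le\sqrt\kappa\,\|U\|.$$

Regard an eigenvector of $\Sigma_k$ as a direction $U$ supported on cluster $k$. Let $U$ range over the span of the eigenvectors for $v_1,\dots,v_M$. Whatever the offsets are,
$$\mathrm{Var}(h^U)\ge\mathbb E\,\mathrm{Var}(h^U\mid Y)=\sum_kp_k\,u_k^\top\Sigma_ku_k\ge v_M\|U\|^2.\tag{11}$$
Since $v_M>0$, these functions and the constants span a space of dimension $M+1$. The quotient in Eqn. 2 is at most $\kappa/v_M$ on this space, which proves the theorem.

For the corollary, at least $K-M+1$ clusters have variance at most $\kappa/\lambda_{M+1}$ along the normal of the hyperplane. Their total mass is at least $\gamma'(K-M+1)/K$. In each of them, the event requires a deviation of at least $\Delta$ from the mean $c_k$ along the normal. Chebyshev's inequality finishes the proof. ∎

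### A.4. Proof of Theorem 2

By (G1), $r\le1+\sigma\sqrt{2d}\le3$. Call a cluster *regular* if all eigenvalues of its covariance are at most $2\sigma^2+12\sigma$. By Theorem 1, at most $M-1$ clusters are not regular.

**Splitting the noise.** Fix $t\in(0,1]$ and write $Z=\sqrt{1-t}\,Z_1+\sqrt t\,Z_2$ with independent standard Gaussians. Let $P=\mathbb E[\,\cdot\mid I,Z_1]$, an orthogonal projection in $L^2$. Given $(I,Z_1)$, the view is Gaussian with covariance $\sigma^2tI_d$. Averaging Lemma 2 over these densities, as in Section A.3, gives
$$\|h^U-Ph^U\|_2\le\Big(\sigma+\sqrt{6\sigma\sqrt t}\Big)\|U\|.$$
Let $\bar h^U=\mathbb E[h^U\mid I,Y]$. The cells are convex, so (G2) gives $\|h^U-\bar h^U\|_2\le\sigma\|U\|$. Hence
$$\|\bar h^U-P\bar h^U\|_2\le\beta_t\|U\|,\qquad\beta_t=2\sigma+\sqrt{6\sigma\sqrt t}.$$

Let $j(t)$ count the pooled eigenvalues that are at least $72\sigma^2+108\sigma\sqrt t$. This threshold is at least $9\beta_t^2$. For $U$ in the span of the corresponding eigenvectors, Eqn. 11 gives
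$$\|\bar h^U\|_2\ge(3\beta_t-\sigma)\|U\|\ge2\beta_t\|U\|.$$
These functions therefore form a space of dimension $j(t)$ on which
$$\|P\bar h\|_2^2\ge\tfrac34\|\bar h\|_2^2.\tag{12}$$

**Counting dimensions.** Put $\Lambda=\sqrt{2dK/M}$. Call a pair $(i,k)$ *heavy* if $\Pr(Y=k\mid I=i)>1/\Lambda$, and *light* otherwise. There are at most $M\Lambda=2Kd/\Lambda$ heavy pairs. Let $\mathcal H_k$ consist of the functions
$$\mathbf 1\{Y=k,\ (I,k)\text{ is light}\}\,\big(a+\langle u,\mathbb E[X\mid I,Y]\rangle\big),\qquad a\in\mathbb R,\ u\in\mathbb R^d.$$
These spaces are mutually orthogonal, and each has dimension at most $d+1$.

Within a class, a function $\phi\in\mathcal H_k$ is a multiple of the indicator of a set of probability at most $1/\Lambda$. Resampling $Z_2$ produces a copy of $Z$ with correlation $1-t$. Thus (G3) gives $\|P\phi\|_2^2\le\Lambda^{-t/2}\|\phi\|_2^2$. The compression of $P$ to $\mathcal H=\bigoplus_k\mathcal H_k$ consequently has trace at most $K(d+1)\Lambda^{-t/2}$.

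The functions in Eqn. 12 that vanish on all heavy pairs form a subspace of $\mathcal H$ of dimension at least $j(t)-2Kd/\Lambda$. Comparing with the trace gives
$$j(t)\le\frac{2Kd}\Lambda+\frac43K(d+1)\Lambda^{-t/2}\le4Kd\,\Lambda^{-t/2}.$$

**Summing eigenvalues.** All eigenvalues of regular clusters are below the threshold for $t=1$. Setting $t=s^2$, we obtain
$$\frac1K\sum_{k\text{ regular}}\mathrm{tr}\,\Sigma_k\le72\sigma^2d+\frac{108\sigma}K\int_0^1j(s^2)\,ds\le72\sigma^2d+432\sqrt\pi\,\frac\sigma{\sigma_*}.\tag{13}$$
Since $\log(2dK/M)\le2d$ and $\sigma\le d^{-1/2}$, both $\sigma$ and $\sigma^2d$ are $O(\sigma/\sigma_*)$.

Let $p'_k=\gamma'/K$ for regular clusters and $p'_k=0$ otherwise. Then $p'_k\le p_k$ and $\sum_kp'_k\ge\gamma'(1-(M-1)/K)$. Using $\mathrm{tr}\,\Sigma_k\le\mathbb E[\|X\|^2\mid Y=k]$ on the remaining mass gives
$$\mathcal L(C)=\sum_kp_k\,\mathrm{tr}\,\Sigma_k\le\sum_kp'_k\,\mathrm{tr}\,\Sigma_k+1-\sum_kp'_k+\mathbb E(\|X\|^2-1)_+.$$
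The last expectation is at most $2\sigma+\sigma^2d$. Together with Eqn. 13, this proves Eqn. 4.

The nearest-mean rule is correct whenever $\|m_I-c_Y\|<\Delta/2$. Moreover, $\|m_I-c_Y\|^2\le2\|X-c_Y\|^2+2\sigma^2\|Z\|^2$. By Markov's inequality within each cluster, the accuracy is at least
$$\sum_kp'_k-\frac8{\Delta^2}\Big(\sum_kp'_k\,\mathrm{tr}\,\Sigma_k+\sigma^2d\Big).$$
Eqn. 13 gives the second claim. ∎

### A.5. Proofs of Propositions 1 and 2

Write $\mathcal L_\sigma$ for the cost at noise level $\sigma$. The triangle inequality in $L^2$ gives $|\sqrt{\mathcal L_\sigma(C)}-\sqrt{\mathcal L_0(C)}|\le\sigma\sqrt d$ for every $C$.

For Proposition 1, place weight $\gamma'$ at $e_1$ and weight $(1-\gamma')/2$ at each of $\pm e_2$. Let $C_0=(e_1,\dots,e_1,0)$. Splitting the first class evenly among the first $K-1$ clusters, and giving the other two classes to the last cluster, is feasible and has cost $1-\gamma'$.

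If $\|C-C_0\|_F\le0.1$, $x=\pm e_2$ and $k<K$, then $\|x-c_k\|^2\ge\|x-c_K\|^2+\|c_k-e_1\|^2$. Therefore
$$\mathcal L_0(C)\ge(1-\gamma')(1+\|c_K\|^2)+\sum_{k<K}p_k\|c_k-e_1\|^2\ge1-\gamma'+\frac{\gamma'}K\|C-C_0\|_F^2.$$
For small $\sigma$, the minimum of $\mathcal L_\sigma$ over this ball is attained in its interior and equals $1-\gamma'+o(1)$. On the other hand, filling balanced clusters one class at a time creates at most two mixed clusters, so $\min\mathcal L_0\le2/K$.

For Proposition 2, let $I$ and $I'$ be conditionally independent classes given $Y$. At $\sigma=0$, the cost is at least $\frac12\mathbb E\|m_I-m_{I'}\|^2\ge\frac12\Pr(I\ne I')$. A class of weight $1/(2K)$ fills at most half of any cluster. Hence $\Pr(I\ne I')\ge(M-1)/(4K)$. ∎

### A.6. Proof of Theorem 3

The plan is to place each class at an exact tie between many well separated centers, while spreading the classes of each cluster over many directions.

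**Step 1: two families of vectors.** Write $d=2D$ and $D=2^{n+1}$. Let $\mathcal R_j$ be the Reed–Muller code of polynomials of degree at most $j$ on $\mathbb F_2^n$. A nonzero polynomial of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of the points [16].

Choose a linear space $\mathcal T$ with $\mathcal R_1\subset\mathcal T\subset\mathcal R_2$ and $|\mathcal T|=J:=dL$. The bound on $L$ makes this possible for large $d$. Index the coordinates of $\mathbb R^D$ by $(\xi,s)\in\mathbb F_2^n\times\mathbb F_2$. For $g\in\mathcal R_1$, $q\in\mathcal T$ and $\omega\in\mathcal R_3$, define
$$a_{g,\omega}(\xi,s)=\frac{(-1)^{\omega(\xi)+s\,g(\xi)}}{\sqrt D},\qquad b_{q,\omega}(\xi,s)=\frac{(-1)^{\omega(\xi)}}{\sqrt D}\,\mathbf 1\{s=q(\xi)\}.$$
Call these families $\mathcal A$ and $\mathcal B$. Their squared norms are $1$ and $1/2$.

We say that $a$ and $b$ are *incident* if they agree on the support of $b$. For $a_{g,\omega}$ and $b_{q,\omega'}$, this means $\omega'=\omega+qg$. The distance property of the codes gives
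$$\langle a,b\rangle=\tfrac12\ \text{ if incident},\qquad\langle a,b\rangle\le\tfrac38\ \text{ otherwise},\qquad\langle b,b'\rangle\le\tfrac38\ \text{ for }b\ne b'.\tag{14}$$
Each $a$ is incident to $J$ vectors $b$, and each $b$ is incident to $D$ vectors $a$. The values of a random affine function are uniform and pairwise independent. Hence the $D$ vectors incident to $b$ have mean $b$ and covariance at most $I/D$.

Let $\Gamma$ be the group of orthogonal maps generated by the following operations:

- multiplying coordinates by the signs of some $a\in\mathcal A$;
- permuting coordinates by $(\xi,s)\mapsto(\xi,s+q(\xi))$, with $q\in\mathcal T$;
- translating $\xi$.

It preserves $\mathcal A$ and $\mathcal B$, because $qg\in\mathcal R_3$ and a translate of $q$ differs from $q$ by an element of $\mathcal R_1$. The first two operations make it transitive on incident pairs. The stabilizer of $b_{0,0}$ contains all translations and the multiplication by $(-1)^s$. It therefore fixes only multiples of $b_{0,0}$.

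**Step 2: the mixture and the centers.** Set scales $\theta_1=1/2$, $\theta_2=\theta$ and weights $\eta_1=\theta$, $\eta_2=1-\theta$. Note that $\eta_j\theta_j\le\theta$ for $j=1,2$. In $\mathbb R^D\times\mathbb R^D$, take the class means
$$(\theta_1a,\ \theta_2b)\quad\text{(type 1)},\qquad(\theta_1b,\ \theta_2a)\quad\text{(type 2)},\qquad a\in\mathcal A,\ b\in\mathcal B.$$
The classes of type $j$ share weight $\eta_j$ equally.

Let $V^b\subset\mathbb R^D$ be the cone on which $b$ has the largest inner product within $\mathcal B$. The clusters are $V_k=V^{b_1}\times V^{b_2}$ for $k=(b_1,b_2)\in\mathcal B^2$. Thus
$$K=|\mathcal B|^2,\qquad M=2|\mathcal A||\mathcal B|,\qquad K/M=J/(2D)=L,\qquad\log K=O(\log^3d).$$
The mixture is invariant under $\Gamma\times\Gamma$. So every cluster has mass $1/K$, and its mean has the form $c_k=(\beta_1b_1,\beta_2b_2)$ with $\beta_1,\beta_2$ independent of $k$. We take these means as centers, and compare them with $\bar c_k=(\theta_1b_1,\theta_2b_2)$.

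Put $H=\log J=O(\log^2d)$. For large $d$ we have $\theta_j/\sigma\ge\sqrt d/2$. Call a quantity *negligible* if it is $e^{-\Omega(d)}$. It remains so after multiplication by fixed powers of $K$, $d$, $1/\sigma$ and $1/\theta$. The constants in $O(\cdot)$ below do not depend on $c_0$.

Let $\mathcal G$ be the event that $\sigma|\langle Z^{(j)},b\rangle|\le\theta_j/32$ for both blocks $Z^{(j)}$ of $Z$ and all $b\in\mathcal B$. A union bound shows that $\Pr(\mathcal G^c)$ is negligible.

Call a class of type $j$ incident to $k$ if its vector $a$ is incident to $b_j$ and its vector $b$ equals $b_{3-j}$. By Eqn. 14, on $\mathcal G$ the view lies in a cluster incident to its class. By symmetry, all incident pairs $(i,k)$ of type $j$ have the same probability, with
$$\frac1{2J}\le\Pr(Y=k\mid I=i)\le\frac1J,\qquad\Pr(I=i,Y=k)\le\frac{\eta_j}{KD}.\tag{15}$$
The incident means of each type average to $\bar c_k$. Applying (G1) within each incident class gives
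$$\|c_k-\bar c_k\|=O(\sigma\sqrt H)=o(\theta).\tag{16}$$
In particular, $\beta_j=(1+o(1))\theta_j>0$. The $V_k$ are therefore exactly the Voronoi cells of the centers $c_k$.

**Step 3: boundary estimate.** Fix $k$ and a unit vector $u$, and put $\phi(x)=\langle u,x-c_k\rangle^2$. We claim that
$$\sum_{l\ne k}\frac1{\ell_{kl}}\int_{F_{kl}}\phi f\,dA\le\frac1{4K}.\tag{17}$$

The two cells of a face differ in exactly one block. Fix a block $j$, and let $v$ equal $b_j$ in that block and zero in the other. On faces of block $j$, Eqn. 14 gives $-\langle v,n_{kl}\rangle\ge\beta_j/(8\ell_{kl})$. On the other faces, $\langle v,n_{kl}\rangle=0$. By the divergence theorem for $\phi fv$ on $V_k$, the faces of block $j$ contribute at most
$$\frac8{\beta_j}\,\mathbb E\Big[\mathbf 1_{V_k}(X)\Big(\phi(X)\frac{\langle v,Z\rangle}\sigma-\partial_v\phi(X)\Big)\Big].\tag{18}$$
We split this expectation according to the class.

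- A class that is not incident to $k$ contributes only on $\mathcal G^c$. Its contribution is negligible by the Cauchy–Schwarz inequality.
- For an incident class of type $3-j$, block $j$ of $X$ lies in $V^{b_j}$ on $\mathcal G$. Dropping that factor from the indicator changes the expectation negligibly. The resulting expectation is zero, by Gaussian integration by parts in block $j$.
- For the $D$ incident classes of type $j$, write $X-c_k=(m_i-\bar c_k)+\sigma Z+(\bar c_k-c_k)$. The average of $\langle u,m_i-\bar c_k\rangle^2$ over these classes is at most $\theta_j^2/D$. The other two summands are controlled by (G1) and Eqns. 15 and 16.

Thus $K$ times the expression in Eqn. 18 is at most a negligible term plus
$$O\Big(\frac{\eta_j}{\theta_j}\Big)\Big[\Big(\frac{\theta_j^2}d+\sigma^2H\Big)\frac{\sqrt H}\sigma+\frac{\theta_j}{\sqrt d}+\sigma\sqrt H\Big]=O\Big(\frac{\theta\sqrt H}{\sigma d}+\frac{H^{3/2}}{\sqrt d}\Big).$$
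This is $O(c_0)+o(1)$. Eqn. 17 follows when $c_0$ is small and $d$ is large.

Let $h$ have zero offsets. From $(h_k-h_l)^2\le2h_k^2+2h_l^2$, we conclude that for every $U$,
$$Q_f(h)\le\tfrac12\|U\|^2.\tag{19}$$

**Step 4: strict local optimality.** First take $\gamma'=0$. Consider any sequence $C+\varepsilon U^\varepsilon$ with $\varepsilon\downarrow0$ and $\|U^\varepsilon\|=1$, and pass to a subsequence on which $U^\varepsilon\to U$. The cost changes by $\varepsilon^2-2G_\varepsilon$. Here $G_\varepsilon$ is as in Eqn. 7, with $\rho=0$ and
$$h_k^\varepsilon(x)=\langle u_k^\varepsilon,x-c_k\rangle-\varepsilon\|u_k^\varepsilon\|^2/2.$$

Split $G_\varepsilon$ according to the old label $k$ and the new label $l$, and substitute Eqn. 8. A change of label requires $\tau\le A(1+\|y\|)$, for a constant $A$ independent of $\varepsilon$. The Gaussian tails therefore provide an integrable majorant. Moreover, the integrand eventually vanishes unless $y\in V_k\cap V_l$. The reverse Fatou lemma and Eqn. 19 give
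$$\limsup\ 2G_\varepsilon/\varepsilon^2\le Q_f(h)\le\tfrac12.$$
Hence $C$ is a strict local optimum of unconstrained k-means.

For any $\gamma'\le1$, the constrained cost is at least the unconstrained cost. The two agree at $C$, because all masses equal $1/K$. So $C$ is a strict local optimum for every $\gamma'$.

**Step 5: cost and accuracy.** We have $\mathbb E\|m_I\|^2-\|\bar c_k\|^2=\sum_j\eta_j\theta_j^2/2\ge\theta/8$. By Eqn. 16,
$$\mathcal L(C)=\mathbb E\|X\|^2-\|c_k\|^2\ge\sigma^2d+\theta/8-o(\theta)\ge\sigma^2d+\theta/9.$$

Finally, let $\theta=1/2$. The weights are then equal, and placing $L$ centers at each mean gives a balanced solution of cost $\sigma^2d$. Distinct vectors of $\mathcal A\cup\mathcal B$ are at distance at least $1/2$, by Eqn. 14 and the distance property of the codes. The means are therefore at mutual distance at least $1/4$.

By Eqn. 15, every incident class fills at most a $1/(2D)=1/d$ fraction of a cluster, and all other classes fill a negligible fraction. No map from clusters to classes can have accuracy above $2/d$. ∎
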